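# Compiling the M Best Solutions of a Graphical Model in Time Sublinear in M

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m$ best solutions of a graphical model with $n$ variables, $O(n)$ functions, domain size $k$ and a given ordering of induced width $w$. Costs lie in an ordered group, which covers weighted CSP and MPE, and tied solutions are counted separately. Let $N=nk^{w+1}$. We describe *compile-m-opt*, a deterministic elimination algorithm that returns the $m$-th best cost and an AND/OR graph representing exactly the $m$ best solutions. Its time and space are $\tilde O(N+N^{1/3}m^{2/3})$, and $\tilde O(N+\sqrt{Nm})$ if the bucket tree is a path. For fixed $k$ and $w$, an extension takes $(n+\sqrt{nm})(nm)^{o(1)}$ time on any bucket tree. For this form of output we prove unconditional lower bounds. When $m=\Theta(N^\gamma)$, they match the first bound for $1<\gamma\le2$ and the other two for all $\gamma>1$, up to subpolynomial factors.

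## 1 Introduction

A single optimal solution says little about a combinatorial problem. One may also want to know how quickly the cost rises with the rank of a solution, which values the good solutions share, or how much probability the most likely explanations carry. These questions concern the set of the $m$ best solutions, often for an $m$ too large for the set to be inspected item by item.

The classical method, due to Lawler [22], produces the solutions one after another. Flerova, Rollon and Dechter [17] instead extended bucket elimination to messages whose entries are vectors of length $m$. Write $N=nk^{w+1}$ for the usual bound on the total size of the bucket tables. Their complexity theorem gives time $O(Nm\log m)$ and space $O(Nm)$ for the resulting algorithm, *elim-m-opt*. Other schemes separate $N$ from $m$. A bound of $O(N+nm)$ is reported in [16], and $O(n+m\log n)$ is known for fixed $k$ and $w$ [14]. All of these algorithms spend at least one step on every solution.

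We show that this is unnecessary if the solutions are returned in factorized form, as an AND/OR graph. Our algorithm passes vectors of length only about $(m/N)^{1/3}$. The entries cut off a vector are kept as a sorted list, which is shared by all the ways of completing them to a solution. When the vector lengths follow a suitable schedule, only about $N^{1/3}m^{2/3}$ completions have to be generated.

The results below assume $O(n)$ functions, a given ordering, unit-cost operations on an ordered group of costs, and ties counted separately.

- The $m$ best solutions of any model can be compiled in time and space $O((N+N^{1/3}m^{2/3})\log^3(Nm))$. This is $o(m)$ as soon as $m\ge N\log^{10}N$. If the bucket tree is a path, $\sqrt{Nm}$ replaces $N^{1/3}m^{2/3}$ (Theorem 2).
- For fixed $k$ and $w$, the bound is $(n+\sqrt{nm})(nm)^{o(1)}$ on every bucket tree (Theorem 3). If moreover the costs are integers and only the $m$-th cost is wanted, space $nm^{1/4}(nm)^{o(1)}$ suffices, with the exponent of $m$ in the time still $1/2+o(1)$ (Theorem 4).
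- No AND/OR graph can be substantially smaller in the worst case. For $m=\Theta(N^\gamma)$, the term $N^{1/3}m^{2/3}$ is necessary up to logarithms when $1<\gamma\le2$, and $\sqrt{nm}$ is necessary on chains for every $\gamma>1$ (Theorem 5).

The sorted vector of all $m$ costs can be extracted in $O(m\log m)$ further time. For $m\le N$ we claim no gain over earlier algorithms.

Section 2 fixes notation and Section 3 defines the task. Section 4 presents and analyzes *compile-m-opt*, and Section 5 extends it to models of bounded width. Lower bounds follow in Section 6, related work in Section 7 and conclusions in Section 8.

## 2 Background

Costs belong to a totally ordered abelian group, written additively and extended by $\infty$ for forbidden tuples. We minimize. For MPE the group is the positive reals under multiplication, with the order reversed. We use a RAM on which adding, subtracting or comparing two costs takes one step. Logarithms are binary, $\tilde O$ hides powers of $\log(Nm)$, and we assume $n,k\ge2$ and $m\ge4$.

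### 2.1 Graphical Models and Bucket Trees

**Definition 1 (graphical model).** *A graphical model has variables $X_1,\dots,X_n$, with domains of size at most $k$, and $O(n)$ cost functions given as tables. The cost $C(x)$ of a complete assignment $x$ is the sum of the functions at $x$. A solution is a complete assignment of finite cost.*

We assume that a solution exists. A *tree decomposition* is a rooted tree of sets of variables, called bags, such that every scope lies in some bag and the bags containing any one variable are connected. Bucket elimination [10] along an ordering of induced width $w$ defines such a tree, the *bucket tree*. It has one bag of size at most $w+1$ for each variable, and an empty root bag if one is needed to join components. Throughout, the ordering is given and $N=nk^{w+1}$.

### 2.2 AND/OR Graphs

**Definition 2 (AND/OR graph).** *An AND/OR graph $G$ is a directed acyclic graph whose $|G|$ nodes are all reachable from a root. Each internal node is an AND node or an OR node, with a left and a right outgoing arc. Each leaf has a finite cost and possibly a label.*

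*A tree of a node is defined recursively. A leaf is its own tree. A tree of an OR node consists of one of its arcs and a tree of that child. A tree of an AND node consists of both arcs and a tree of each child. The cost of a tree is the sum of its leaf costs. The trees of $G$ are those of its root.*

We call $G$ *decomposable* if no node is reachable from both children of an AND node. In that case no node occurs twice in a tree. We call $G$ *skew* if every AND node has a leaf child.

An OR or AND of several terms abbreviates a chain of binary nodes. A *neutral* leaf has cost zero and no label. A *compound* leaf stands for a separately stored subgraph with a single tree. It has the cost and labels of that tree, and is replaced by the subgraph in the final output.

**Definition 3 (representation).** *$G$ represents a set $S$ of solutions if every tree of $G$ has exactly one label $(X_i=a)$ for each variable, and the resulting map from trees to assignments is a cost-preserving bijection onto $S$.*

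Such a graph is a smooth deterministic DNNF [8]. Counting its solutions, computing the frequency of every value among them, and sampling one uniformly each take $O(|G|)$ arithmetic operations.

The following construction is standard [11].

**Proposition 1 (graph of a decomposition).** *Given a tree decomposition with $O(n)$ bags of size at most $b$, a decomposable graph with $O(nk^b)$ nodes representing all solutions can be built in $O(nbk^b)$ time. It is skew if every bag has at most one child.*

*Proof.* Assign each function to one bag containing its scope. Let $sep(B)$ be the intersection of bag $B$ with its parent, and let it be empty at the root. For each assignment $y$ to $sep(B)$, create a node $[B,y]$. It is an OR, over the extensions $z$ of $y$ to $B$, of the AND of:

- a new labeled leaf of cost zero for each variable of $B\setminus sep(B)$;
- a new leaf whose cost is the sum at $z$ of the functions assigned to $B$;
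- the node $[B',z_{[sep(B')]}]$ for each child $B'$, where brackets in a subscript denote projection.

Delete leaves of infinite cost, nodes left without trees and unreachable nodes. Bypass OR nodes left with one arc. Each variable is labeled only in its topmost bag, so trees correspond to solutions. The other claims are immediate from the construction. □

In particular, the bucket tree gives a graph with $O(N)$ nodes in $O(N\log N)$ time. We say that the bucket tree *is a path* if every bag has at most one child.

## 3 M-best Compilation Task

### 3.1 The Task

**Definition 4 (m-best compilation task).** *A set of $m$ solutions is $m$-best if no solution outside it is cheaper than one inside it. The task is to output a graph representing an $m$-best set, together with the largest cost in that set. If there are fewer than $m$ solutions, all of them are taken.*

For an arbitrary AND/OR graph $G$, the task is to output a graph whose trees correspond one-to-one, with the same labels and costs, to $m$ best trees of $G$.

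The formal definition in [17] merges solutions of equal cost. We count them separately, as in [14, 22, 23]. The two conventions give the same costs whenever the $m$ best solutions have distinct costs.

With merging, a sublinear bound is unlikely. The subset sums of $n$ positive integers are the costs of a model of width zero, and an attainable target $T$ is among the $T+1$ smallest distinct sums. A word-RAM algorithm finding the $m$-th distinct cost in $n^{O(1)}m^{1-\varepsilon}$ time would therefore solve Subset Sum by binary search in $n^{O(1)}T^{1-\varepsilon}\log T$ time. The Strong Exponential Time Hypothesis rules this out [1].

### 3.2 Two Tools

The first tool is due to Frederickson and Johnson [18]. Given constant-time access to $Q$ sorted arrays, the $m$-th smallest element of their union can be selected with $O(Q\log m)$ comparisons and other steps.

The second is an ordinary ranked enumeration procedure, assembled from the techniques of [13, 14, 22].

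**Proposition 2 (ranked enumeration).** *The $Q$ best trees of a decomposable graph $G$, or all its trees if there are fewer, can be generated in $O((|G|+Q)\log(|G|+Q))$ time. Each is returned as its cost and a balanced binary tree whose leaves list its nodes in preorder. These binary trees share nodes.*

The proof is in Appendix A.

## 4 Bucket Elimination with Short Messages

In this section $G$ is any decomposable graph with $O(N)$ nodes. We add an arc $e_0$ entering the root and regard it as part of every tree of $G$.

### 4.1 The Algorithm Definition

Number the nodes from $0$ to $|G|-1$, children before parents, using $H=1+\lfloor\log|G|\rfloor$ bits. Let $L\ge1$ be an integer parameter.

**Definition 5 (level and length).** *The level $s(e)\in\{0,\dots,H-1\}$ of an arc $e\ne e_0$ is the most significant bit in which the numbers of its endpoints differ. Its message length is*
$$\ell(e)=(H+1-s(e))\,L.$$
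*We set $\ell(e_0)=0$.*

The levels are Valiant's edge labels [26]. The length schedule adapts the compaction schedule in the quantile sketch of Cormode et al. [7].

**Definition 6 (messages and remainders).** *Each node $v$ has a list $\lambda(v)$ of some of its trees, sorted by cost. For an arc $e$ entering $v$, the message $\lambda(e)$ consists of the first $\ell(e)$ entries of $\lambda(v)$, or all of them if there are fewer. The other entries form the remainder $R(e)$. The lists are computed bottom-up.*

- *For a leaf, $\lambda(v)$ contains its only tree.*
- *For an OR node with arcs $e_1,e_2$, it is the merge of $\lambda(e_1)$ and $\lambda(e_2)$. Ties are broken by arc and then by position.*
- *For an AND node, it lists all pairs in $\lambda(e_1)\times\lambda(e_2)$. Ties are broken lexicographically by the two positions.*

For a tree $t$ containing an arc $e$, let $t_e$ be the subtree below $e$. We say that $t$ *passes* $e$ if $t_e\in\lambda(e)$. By induction, if $e$ enters $v$, then $t_e\in\lambda(v)$ exactly when $t$ passes every arc below $e$.

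Removing $t_e$ from $t$ leaves an *$e$-context* $c$. We write $c[a]$ for the tree obtained by attaching $a$ below $e$. The context is *live* if, at every AND node where the path from the root to $e$ (including $e$) takes the right arc, the left arc is passed.

Order the arcs of a tree by the postorder of their lower endpoints, visiting left before right. Let $\varphi(e,c)$ be the number of nodes that follow the lower endpoint of $e$ in postorder. These are its proper ancestors and the nodes in the subtrees hanging to the right of the path, so the number depends only on $e$ and $c$.

**Definition 7 (column).** *If $R(e)$ is nonempty and $c$ is a live $e$-context, the column $(e,c)$ is the sorted list of the trees $c[a]$ with $a\in R(e)$. Its head is its first tree. Its key is the pair (cost of the head, $\varphi(e,c)$). Keys are compared lexicographically.*

**Algorithm 1** *compile-m-opt*

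**Input:** a decomposable graph $G$ and integers $m$ and $L$.
**Output:** a graph for $m$ best trees of $G$, and the $m$-th best cost.

1. Compute all lists, messages and remainders.
2. Let $Q=1+\lceil mH\log m/L\rceil$. Choose $Q$ columns with the smallest keys, or all columns if there are fewer.
3. Select the $m$ cheapest trees in the chosen columns, or all of them if there are fewer. Break ties by column and then by position, so that the selected trees form a prefix of each column.
4. Return the largest selected cost and the OR, over the nonempty prefixes, of
$$c\ \text{ AND }\ (\text{the OR of the selected entries of }R(e)).$$

### 4.2 A Small Example

Take independent binary variables $X,Y,Z$ with costs $(0,1)$, $(0,2)$ and $(0,4)$, combined as $(X\text{ AND }Y)\text{ AND }Z$. For illustration, suppose that the arc $e$ entering the inner AND node has length 2, and that no other arc except $e_0$ truncates its list.

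The inner list is $(0,1,2,3)$, so $\lambda(e)=(0,1)$ and $R(e)=(2,3)$. The two live $e$-contexts have costs 0 and 4. They give the columns $(2,3)$ and $(6,7)$, which share one stored remainder. The root list $(0,1,4,5)$ is the third column.

Consider the column $(6,7)$. Attaching the entries of $\lambda(e)$ to its context gives two cheaper solutions, of costs 4 and 5. The analysis charges each column to $L$ solutions of this kind.

### 4.3 Why Few Columns Suffice

**Proposition 3 (partition).** *Every tree of $G$ lies in exactly one column.*

*Proof.* The arcs preceding $e$ are those below $e$, together with the left arcs hanging off the path to $e$ and the arcs below them. So $e$ is the first arc that $c[a]$ does not pass exactly when $c$ is live and $a\in R(e)$. Every tree has a first such arc, because no tree passes $e_0$. □

**Proposition 4 (monotonicity).** *Suppose that $t$ passes $e'$, and let $e$ be $e'$ or an arc of $t$ below it.*

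1. *The position of $t_{e'}$ in $\lambda(e')$ is at least the position of $t_e$ in $\lambda(e)$.*
2. *If $t_e$ is replaced by an earlier entry of $\lambda(e)$, the new tree still passes $e'$.*

*Proof.* Consider an entry of $\lambda(v)$ that uses an entry of a message leaving a child of $v$. By the tie-breaking rules, replacing the latter by an earlier entry of that message gives an earlier entry of $\lambda(v)$. Messages are prefixes of lists, so this can be repeated along the path from $e$ up to $e'$. Hence distinct earlier entries of $\lambda(e)$ give distinct earlier entries of $\lambda(e')$. Both claims follow. □

**Proposition 5 (levels).** *On a directed path, between any two arcs of equal level there is an arc of higher level.*

*Proof.* Let the level be $s$. Let $\alpha$ be the number of the upper endpoint of the lower arc, and $\beta$ that of the lower endpoint of the upper arc. Then $\alpha\le\beta$, bit $s$ of $\alpha$ is 1, and bit $s$ of $\beta$ is 0. So they differ in a higher bit, and some arc between them changes that bit. □

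**Theorem 1 (compile-m-opt correctness).** *For every $L\ge1$, the trees selected in step 3 form an $m$-best set.*

*Proof.* If all columns are chosen, this follows from Proposition 3. Otherwise, let $\theta$ be the largest head cost of a chosen column, and let $U$ be the set of trees of cost at most $\theta$ in the chosen columns. Every tree in an unchosen column costs at least $\theta$. It therefore suffices to prove $|U|\ge m$.

We use the following test for membership in $U$.

(∗) *Let $(e,c)$ be a chosen column. Suppose that a tree $t$ contains $e$, passes $e$ and all earlier arcs, has $\varphi(e,c)$ nodes after the lower endpoint of $e$, and costs no more than the head of $(e,c)$. Then $t\in U$.*

Indeed, the first arc that $t$ does not pass comes after $e$. The column of $t$ therefore has a smaller value of $\varphi$, and its head costs no more than $t$. Its key is strictly smaller than that of $(e,c)$, so it is chosen. Also, $t$ costs at most $\theta$.

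Now let $(e,c)$ be a chosen column with $e\ne e_0$. There are at least $Q-1$ of these. Since $R(e)$ is nonempty, $\lambda(e)$ has exactly $\ell(e)\ge2L$ entries. The *witnesses* of the column are the trees $c[a]$ with $a$ among the last $L$ entries of $\lambda(e)$. They lie in $U$ by (∗).

Fix a witness $t$. Let $J$ be the set of arcs $e$ such that $t$ witnesses a chosen column at $e$. The tree and the arc determine the context, so $t$ witnesses exactly $|J|$ columns.

*A path of $t$ contains at most $H$ arcs of $J$.* Otherwise two of them, $e$ below $e'$, have the same level. By Proposition 5, some arc $e''$ between them has a higher level, so $\ell(e'')\le\ell(e)-L$. Since $t$ passes $e'$, it passes $e''$. By Proposition 4, its position at $e''$ is at least its position at $e$, which exceeds $\ell(e)-L$. This is a contradiction.

Call an arc of $J$ *lowest* if no arc of $J$ lies below it in $t$, and let $p$ be the number of lowest arcs. Every arc of $J$ lies on the path to a lowest arc. Hence $|J|\le pH$.

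*We have $|U|\ge2^p$.* Take any subset of the lowest arcs. At each arc $e$ in it, replace $t_e$ by the first entry of $\lambda(e)$. That entry differs from $t_e$, whose position exceeds $L$. We obtain $2^p$ distinct trees, none more expensive than $t$.

Let $e^*$ be the last arc of $J$ in postorder. Every replacement takes place at or below $e^*$, or at or below a left arc hanging off the path to $e^*$. So the path and the nodes after $e^*$ are unchanged. By Proposition 4, the new trees still pass $e^*$ and these left arcs, and hence all arcs before $e^*$. They satisfy (∗) for the column that $t$ witnesses at $e^*$.

If some witness has $p\ge\log m$, we are done. Otherwise every witness belongs to at most $H\log m$ columns as a witness, and
$$|U|\ \ge\ \frac{(Q-1)L}{H\log m}\ \ge\ m.\qquad\square$$

### 4.4 Generating the Columns and the Complexity of *compile-m-opt*

Let $M=(H+1)L$, which bounds all message lengths. Step 2 turns out to be a $Q$-best problem on a slightly larger graph.

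**Proposition 6 (column graph).** *After step 1, one can build in $O(NM)$ time a decomposable graph $G^*$ whose trees correspond one-to-one to the columns. The cost of a tree is the key of its column.*

*Proof.* Costs in $G^*$ are pairs, added componentwise and ordered lexicographically. Second components are zero unless stated otherwise.

Start with a copy of $G$. For each arc $e\ne e_0$, let $P_e$ be an OR of new compound leaves, one for each entry of $\lambda(e)$. Define nodes $K_e$ and $K_v$ from the root downward.

- $K_{e_0}$ is a neutral leaf.
- $K_v$ is the OR of the nodes $K_e$ over the arcs $e$ entering $v$.
- If $e$ leaves an OR node $v$, then $K_e=K_v$.
- If $v$ is an AND node with arcs $e_1,e_2$ to children $v_1,v_2$, then
$$K_{e_1}=K_v\text{ AND }v_2,\qquad K_{e_2}=K_v\text{ AND }P_{e_1}.$$

By induction, the trees of $K_e$ correspond one-to-one to the live $e$-contexts. Conjoin each $K_v$, and each node in the copy of $G$, with a new leaf of cost $(0,1)$. The tree for context $c$ then has second component $\varphi(e,c)$.

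The root of $G^*$ is the OR, over the arcs with nonempty remainder, of $K_e\text{ AND }z_e$. Here $z_e$ is a new marker leaf with the cost of the first entry of $R(e)$. Discard unreachable nodes. This gives the stated correspondence and size.

It remains to check decomposability. The node $K_v$ reaches $P_e$ only when $e$ leaves a proper ancestor of $v$. It enters the copy of $G$ only at right children of AND nodes whose left child reaches $v$. As $G$ is decomposable, these share no descendant with $v_2$. Every other added AND node has a new leaf as a child. □

**Theorem 2 (complexity of compile-m-opt).** *Given a graphical model and an ordering of induced width $w$, the $m$-best compilation task can be solved deterministically in time and space*
$$O\big((N+N^{1/3}m^{2/3})\log^3(Nm)\big).$$
*If the bucket tree is a path, the bound is*
$$O\big((N+\sqrt{Nm})\log^3(Nm)\big).$$
*More generally, the first bound holds for every decomposable graph with $O(N)$ nodes, and the second holds if that graph is skew.*

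*Proof.* By Proposition 1 it suffices to prove the last statement. Let $B$ bound the length of the lists $\lambda(v)$. We may take $B=M^2$ in general and $B=2M$ for a skew graph.

Step 1 takes $O(NB\log B)$ time. We store every entry as a subgraph with a single tree. An entry of an AND node needs one new AND node, and an entry of an OR node reuses an existing subgraph.

For step 2, apply Proposition 2 to $G^*$. This takes $O((NM+Q)\log(Nm))$ time. The last item of each returned sequence is a marker $z_e$, which identifies $e$. Subtracting its cost gives the cost of the context. The cost of any entry of the column is then available in constant time.

Step 3 is one selection in $Q$ sorted arrays, followed by a binary search in each array. It takes $O(Q\log(Nm))$ time.

For step 4, read the internal nodes of the returned balanced trees as AND nodes. Keep the original and compound leaves, with the first component of their costs, and make all other items neutral. This gives a subgraph for every chosen context, within the size already paid for in step 2. One chain of OR nodes per arc represents all prefixes of $R(e)$, using $O(NB)$ nodes altogether. Another $O(Q)$ nodes complete the output. By Proposition 3, no tree is represented twice.

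The total is $O((NB+Q)\log(Nm))$. Since $M=O(L\log N)$, this is
$$O\big((NL^2+m/L)\log^3(Nm)\big)$$
in general, and $O((NL+m/L)\log^3(Nm))$ for a skew graph. Take $L=\lceil(m/N)^{1/3}\rceil$ and $L=\lceil(m/N)^{1/2}\rceil$, respectively. □

Reading the selected prefixes and sorting them gives the vector of the $m$ best costs in $O(Q+m\log m)$ steps.

**Corollary 1 (m-th shortest path).** *In a directed acyclic graph with $N$ arcs, the length of the $m$-th shortest path between two given vertices, with ties counted separately, can be found in $O((N+\sqrt{Nm})\log^3(Nm))$ time.*

*Proof.* Keep only the arcs on source-target paths. Represent the target by a neutral leaf. Represent any other vertex by the OR, over its outgoing arcs, of the AND of a leaf for the arc and the node of its endpoint. This graph is skew and decomposable. □

## 5 Models of Bounded Width

The exponent $2/3$ arises because an AND node combines two messages of length $M$. When the width is small, such nodes can be removed at little expense.

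### 5.1 Reduction to a Skew Graph

A solution that departs from locally optimal choices in $p$ independent places has $2^p-1$ variants that are at least as good. So only solutions with $p\le\log m$ are needed. These can be traversed with a stack of depth $O(\log\log m)$.

**Proposition 7 (skew reduction).** *Given a graphical model and an ordering of induced width $w$, one can build a skew decomposable graph representing a set of solutions that contains an $m$-best set. Its size and construction time are at most*
$$T=n\,\big(k^{w+1}\log(nm)\big)^{O(\log\log m)}.$$

The proof is in Appendix B.

**Theorem 3 (bounded width).** *Given a graphical model and an ordering of induced width $w$, the $m$-best compilation task can be solved deterministically in time and space*
$$(n+\sqrt{nm})\,\big(k^{w+1}\log(nm)\big)^{O(\log\log m)}.$$
*For fixed $k$ and $w$, this is $(n+\sqrt{nm})(nm)^{o(1)}$.*

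*Proof.* Apply the skew case of Theorem 2 to the graph of Proposition 7. An $m$-best set of that graph is an $m$-best set of the model. □

### 5.2 Finding the m-th Cost in Less Space

If only the $m$-th cost is required, the compiled graph need not be stored.

**Theorem 4 (small space).** *Suppose that there are at least $m$ solutions, that finite costs are integers, and that $|C(x)|\le W$ for every solution, where $W\ge2$ is given. If the bucket tree is a path, the $m$-th best cost can be found in time $O(N^4\sqrt m\log m\log W)$ and space $O(Nm^{1/4})$. For any bucket tree, the same holds with $N$ replaced by the bound $T$ of Proposition 7.*

The proof is in Appendix C.

## 6 Lower Bounds

The lower bounds hold for a weaker notion than representation. We say that an AND/OR graph *covers* $S$ if each of its trees has exactly one label for each variable, and the assignments so obtained are exactly those of $S$. Costs are ignored, and an assignment may have many trees.

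**Theorem 5 (size of the output).** *Fix a real number $\gamma>1$.*

1. *There are arbitrarily large models with $k=3$, $w=1$ and a bucket tree that is a path, and values $m=\Theta(n^\gamma)$, such that every graph covering the $m$ best solutions has $\Omega(\sqrt{nm})$ nodes.*
2. *If $\gamma\le2$, there are arbitrarily large models with $w=2$, and values $m=\Theta(N^\gamma)$, such that every graph covering the $m$ best solutions has $\Omega(N^{1/3}m^{2/3}/\log^{15}N)$ nodes.*

*In both cases the $m$-best set is unique. The constants may depend on $\gamma$.*

The proof is in Appendix D.

In these ranges, Theorem 2 is optimal up to logarithmic factors and Theorem 3, for fixed $k\ge3$ and $w\ge1$, is optimal up to $(nm)^{o(1)}$. Part 2, in which the domains grow, also shows that the bound for paths cannot hold for all bucket trees. The theorem says nothing about algorithms that return only the $m$-th cost.

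## 7 Related Work: from Enumeration to Selection

**Earlier schemes for graphical models.** Lawler's partitioning method [22] was specialized to join trees by Nilsson [23]. Flerova, Rollon and Dechter [17] formulated the task over a semiring of sorted vectors. Step 1 of our algorithm is their elimination scheme with other vector lengths and with ties retained. Flerova, Marinescu and Dechter [16] developed search algorithms, including one guided by exact bucket elimination.

**Earlier schemes with implicit output.** Eppstein [13] finds an implicit representation of the $m$ shortest paths of an acyclic graph of size $N$ in $O(N+m)$ time. Eppstein and Kurz [14] obtain $O(n+m\log n)$ for monadic second-order problems of bounded treewidth. Ranked enumeration algorithms are also known for join queries [25] and for circuits [2]. These methods create a record for every solution. Corollary 1 and Theorem 3 improve on [13] and [14] for large $m$, when the $m$-th cost or a factorized output is wanted.

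**Earlier compilation and selection schemes.** Bourhis et al. [5] transform a deterministic DNNF into one for the models having the $m$ best values, in time polynomial in $m$ and the circuit size. Kocan [21] stores sets of best paths in decision diagrams and evaluates the method experimentally. Selection in time sublinear in the rank is classical for sums of two lists [18], and Carmeli et al. [6] obtain quasilinear selection for a restricted class of join queries. Meet-in-the-middle methods [20, 24] achieve square-root time in the size of the whole search space, whereas our bounds depend on the rank $m$. Theorem 4 uses the four-list method of Schroeppel and Shamir [24].

**Other sources of techniques.** The idea of varying a truncation point by a binary schedule, and charging the work to retained items, comes from Cormode et al. [7]. Valiant's labels [26] carry it over to an acyclic graph. Appendix B uses the classical connection between Strahler numbers and stack depth [15], and resembles the simulation of DNNFs by branching programs in [3]. Appendix D restricts attention to solutions lying exactly on a threshold, as de Colnet [9] does. Its counting step follows the thin-set method for monotone circuits [19].

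## 8 Conclusions

Bucket elimination does not need vectors of length $m$ to describe the $m$ best solutions. With ties counted separately and an AND/OR graph as output, much shorter messages give time and space $\tilde O(N+N^{1/3}m^{2/3})$, and $\tilde O(N+\sqrt{Nm})$ on paths. Both bounds are essentially optimal for this output in the ranges of Theorem 5.

Three questions remain open. The first is the optimal size of the output for growing domains when $m$ is far above $N^2$. The second is whether the overhead in Theorem 3 can be made polylogarithmic for fixed $k$ and $w$. The third is how much faster the $m$-th cost alone can be found.

## A Proof of Proposition 2

Compute the minimum cost of a tree of every node. At each OR node $v$, fix a *preferred* arc attaining the minimum. Let $\delta(v)\ge0$ be the minimum of the other child minus the minimum of the preferred child. For other nodes let $\delta(v)=\infty$. The *default* tree of a node uses only preferred arcs. A *deviation* of a tree is an OR node at which it uses the other arc.

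Store the preorder sequence of a tree at the leaves of an AVL tree, made persistent by path copying [12]. Each AVL node records its number of leaves and their minimum $\delta$. Sequences have length at most $|G|$, so splitting, concatenation and range-minimum queries take $O(\log|G|)$ time. All default sequences are built bottom-up, with at most two concatenations per node.

A position of a tree $t$ is *free* if it holds an OR node and comes after every deviation of $t$. The subtree at a free position is the default tree of its node $v$, so its length is known. To *switch* the position, replace the part below $v$ by the default tree of the other child. This takes a constant number of splits and concatenations and adds $\delta(v)$ to the cost.

Every non-default tree results from exactly one switch of exactly one tree, its *parent*. The switched position must be its last deviation, and the parent is obtained by undoing that deviation. A tree costs at least as much as its parent.

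Keep a priority queue of pairs $(t,I)$, where $t$ has been output and $I$ is an interval after its last deviation. The priority is the cost of $t$ plus the minimum $\delta$ in $I$. Pairs without a free position are dropped.

First output the default tree and insert it with its whole range. Then repeatedly remove the best pair $(t,I)$, switch a minimizing position $i$, and output the result $t'$. Insert $t$ with each of the two parts of $I\setminus\{i\}$, and insert $t'$ with its positions after $i$.

At all times the queued intervals contain each unused free position of each output tree exactly once. The trees are therefore output without repetition, in nondecreasing order of cost. Each round takes $O(\log(|G|+Q))$ time. □

## B Proof of Proposition 7

**A shallow graph.** Bodlaender and Hagerup [4] show that, for fixed $r$, a tree decomposition of width $r$ with $O(n)$ bags can be converted in linear time into a binary one with $O(n)$ bags, width at most $3r+2$ and depth $O(\log n)$.

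Apply this with $r=1$ to the bucket tree, viewed as a graph. Replace each new bag by the union of the at most six original bags that it lists. This is a tree decomposition of the model, because the original bags containing a variable form a connected subtree. Its bags have at most $6(w+1)$ variables.

Let $G$ be the graph that Proposition 1 builds from it. Then $|G|\le nk^{O(w+1)}$. A node created for a bag is reachable only from nodes created for that bag or its ancestors. So every node has at most $A=k^{O(w+1)}\log n$ ancestors.

**Strahler numbers.** We use the deviations of Appendix A. Define $\sigma(t)$ recursively.

- At a leaf it is 0.
- At an OR node with subtree $a$, it is $\sigma(a)$ if the preferred arc is used, and $\max(1,\sigma(a))$ otherwise.
- At an AND node whose subtrees have numbers $j_1,j_2$, it is $j_1+1$ if $j_1=j_2>0$, and $\max(j_1,j_2)$ otherwise.

Only default trees have number 0. Call a deviation *lowest* if there is no deviation below it. By induction, a tree with number $j\ge1$ has at least $2^{j-1}$ lowest deviations.

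Order the trees of $G$ by cost, then by number of deviations, then arbitrarily. If a tree has $p$ lowest deviations, undoing nonempty subsets of them gives $2^p-1$ earlier trees. Each of the first $m$ trees therefore has $p\le\log m$, and its number is at most $h=1+\lfloor\log\log m\rfloor$.

**The skew graph.** Its main nodes are stacks of pairs $(v,j)$. A pair requests a tree of $v$ with number exactly $j$. The empty stack is a neutral leaf. A stack with top pair $(v,j)$ is the OR of the following alternatives.

- If $j=0$, there is one alternative. It is the AND of the popped stack and a new compound leaf for the default tree of $v$.
- If $j\ge1$ and $v$ is an OR node, replace the top pair by $(v',j)$ for either child $v'$. If $j=1$, it may also be replaced by $(v',0)$ for the non-preferred child.
- If $j\ge1$ and $v$ is an AND node with children $v_1,v_2$, take any $j_1,j_2$ that combine to $j$. Replace the top pair by $(v_1,j_1)$ and $(v_2,j_2)$. The pair with the smaller number goes on top, the left one in case of a tie.
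- If $j\ge1$ and $v$ is a leaf, there is no alternative.

The root is the OR of the one-pair stacks $(\text{root of }G,j)$ for $0\le j\le h$. Prune as in Proposition 1. All default trees are stored in one shared subgraph of size $O(|G|)$.

Every alternative decreases the sum, over the stack, of the number of nodes reachable from $v$. So the graph is acyclic. By induction on this sum, the trees of a stack correspond one-to-one to the tuples of trees that it requests. The root thus represents exactly the solutions with $\sigma\le h$. Every AND node has a new leaf as a child, so the graph is skew and decomposable.

**Size.** When an AND node is expanded, the new top pair has a number smaller than $j$. By induction, the $i$-th pair from the bottom has a number at most $h+1-i$. A reachable stack therefore has at most $h+1$ pairs.

Again by induction, of any two pairs in a stack, the node of the lower one is a child of an ancestor of the node of the upper one. Given the top pair, each other pair has at most $2A(h+1)$ possibilities. The number of reachable stacks is at most
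$$|G|\,(h+1)\,\big(1+2A(h+1)\big)^h.$$
Each has $O(h)$ alternatives. They are generated by graph search with a balanced dictionary, and the stated bound follows. □

## C Proof of Theorem 4

By Propositions 1 and 7, it suffices to treat a skew graph with $O(N)$ nodes. Turn it into a weighted acyclic digraph as follows. An OR node keeps its two arcs, at cost zero. An AND node is given one arc, which carries the cost of a leaf child and leads to the other child. A leaf is given an arc with its own cost to a new sink. Trees become root-sink paths.

Order paths with the same endpoints by cost and then lexicographically by their choices of arcs. Adding a common prefix or suffix preserves this order. Let $\rho=\lfloor m^{1/4}\rfloor$. A path is *small* if it is among the first $\rho$ paths with its endpoints. Every suffix of a small path is small. A path is *critical* if it is not small but all its proper suffixes are.

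The nonempty small or critical paths from $a$ to $b$ are exactly those consisting of one arc followed by a small path. There are at most $2\rho$ of them. For fixed $b$, their costs are computed for all $a$ by merging, in $O(N\rho)$ time and space.

Repeatedly removing the shortest suffix that is not small factors any path uniquely into a small path followed by critical paths. Suppose that there are at least four critical factors. Each can be kept or replaced by one of $\rho$ small paths, which gives at least $(\rho+1)^4-1\ge m$ earlier paths. So the first $m$ paths have at most three critical factors.

Group the paths with at most three critical factors by their cut nodes. There are $O(N^3)$ groups. The costs in a group form a multiset $A_1+A_2+A_3+A_4$, where each list has $O(\rho)$ entries and missing factors are replaced by $\{0\}$.

To count the sums that are at most $u$, generate $A_1+A_2$ in increasing order and $A_3+A_4$ in decreasing order, using heaps of size $O(\rho)$ as in [24]. For each element of the first sequence, discard the elements of the second that make the sum exceed $u$, and add the number remaining to the count. This takes $O(\rho^2\log m)$ time.

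Process the groups one at a time, recomputing their lists. One threshold then costs $O(N^3(N\rho+\rho^2\log m))$ time and $O(N\rho)$ space. Binary search over $[-W,W]$ finds the least $u$ with count at least $m$, which is the $m$-th best cost. □

## D Proof of Theorem 5

For a model and a threshold $u$, let $S=\{x:C(x)\le u\}$ and $E=\{x:C(x)=u\}$. Call the pair *$\tau$-thin*, for an integer $\tau\ge1$, if the following holds for every partition of the variables into sides $\mathbf Y,\mathbf Z$ and every $F\subseteq E$:
$$F_{[\mathbf Y]}\times F_{[\mathbf Z]}\subseteq S\quad\Longrightarrow\quad\min\big(|F_{[\mathbf Y]}|,|F_{[\mathbf Z]}|\big)\le\tau .$$

**Step 1: a thin pair needs at least $|E|/(2\tau^3)$ nodes.** Let $G$ cover $S$. We may assume $|E|>\tau$. All trees of a node $v$ label the same set $\mathbf Y_v$ of variables, since they can be exchanged in any context.

Fix one tree for each element of $E$. Let $F_v$ be the set of elements whose tree contains $v$. Let $A_v$ and $B_v$ be the projections of $F_v$ on $\mathbf Y_v$ and on its complement. Exchanging subtrees gives $A_v\times B_v\subseteq S$.

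Call $v$ *big* if $|A_v|>\tau$. Thinness then gives $|B_v|\le\tau$. The root is big and no leaf is. So each fixed tree has a big node none of whose children in that tree is big. Charge the element to such a node $v$.

The elements charged to $v$ have at most $\tau$ projections outside $\mathbf Y_v$. On $\mathbf Y_v$ they have at most $\tau^2$ projections if $v$ is an AND node, and at most $2\tau$ if it is an OR node. Each node is charged at most $2\tau^3$ times.

**Step 2: a 1-thin chain.** Fix $s\ge1$, let $d=2s+1$, and let $q>d$ be prime. For $1\le i\le d$ and $0\le a<q$, put
$$g_i(a)=\sum_{j=0}^{s-1}(i^ja\bmod q)\,(dq)^j .$$
Use $d$ blocks of binary variables $X_{i,1},\dots,X_{i,q-1}$, with constraints $X_{i,a}\ge X_{i,a+1}$. Block $i$ encodes its number $a_i$ of ones. Setting $X_{i,a}=1$ costs $g_i(a)-g_i(a-1)$. Link consecutive blocks by zero functions to form a chain.

There are $q^d$ solutions, with integer costs $\sum_i g_i(a_i)\in[0,(dq)^s)$. This sum has no carries in base $dq$. Two solutions of equal cost therefore satisfy
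$$\sum_i i^j(a_i-a_i')\equiv0\pmod q\qquad(0\le j<s).$$
Any $s$ columns of this Vandermonde system are independent. Distinct solutions of equal cost thus differ in at least $s+1$ blocks.

Let $u$ be the most frequent cost among those at least the median. Then $|S|=\Theta(q^{2s+1})$ and $|E|\ge q^d/(2(dq)^s)=\Omega(q^{s+1})$.

Suppose $F\subseteq E$ and $F_{[\mathbf Y]}\times F_{[\mathbf Z]}\subseteq S$. On solutions the cost is a sum of unary terms. For $(y,z),(y',z')\in F$ we therefore have $C(y,z')+C(y',z)=2u$. Both terms are at most $u$, so the whole product lies in $E$.

Assume that the projections contain $y\ne y'$ and $z\ne z'$. Each pair differs in at least $s+1$ of the $2s+1$ blocks, so both differ in some common block. The allowed patterns of that block are totally ordered coordinatewise. After renaming, $y<y'$ and $z<z'$ within it. But then $(y',z)$ and $(y,z')$ are incomparable within the block, a contradiction. The pair is 1-thin.

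**Step 3: a thin model of width two.** Let $q\ge4$ be even. Take variables $U_1,U_2,U_3,V_1,V_2,V_3$ with domain size $q$. The scope of $f_i$ consists of $V_i$ and the two variables $U_j$ with $j\ne i$. Eliminating the $V_i$ first gives induced width 2.

For each assignment to its two $U$-variables, let $f_i$ be an independent, uniformly random bijection from the domain of $V_i$ to $\{0,\dots,q-1\}$. Put $u=q/2-1$. For every outcome,
$$|S|=q^3\binom{u+3}{3}=\Theta(q^6),\qquad |E|=q^3\binom{u+2}{2}=\Theta(q^5).$$

Let $\nu=\lceil4\log q\rceil$. A *grid* in $f_i$ is the set of $\nu^2$ entries given by $\nu$ distinct values of one argument and $\nu$ distinct pairs of values of the other two. All entries of a given grid are at most $u$ with probability at most $2^{-\nu^2}$. There are at most $9q^{3\nu}$ grids, and $9q^{3\nu}2^{-\nu^2}\le9q^{-\nu}<1$. Fix functions for which every grid has an entry above $u$.

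Suppose $F\subseteq E$ and $F_{[\mathbf Y]}\times F_{[\mathbf Z]}\subseteq S$. Call a variable *rich* if it takes at least $\nu$ values in $F$.

Rich variables on opposite sides cannot share a scope. If they did, we could choose $\nu$ projections on each side with distinct values of the respective rich variable. Their combinations would give a grid, whichever side holds the third argument. All entries of that grid would be at most $u$, because costs are nonnegative.

If one side has no rich variable, then its projection has at most $\nu^5$ elements or the other side is empty. So assume that both sides have rich variables. We claim that on some side the only rich variable is a single $V_i$. If some $U_i$ is rich, then only $V_i$ can be rich on the opposite side. If no $U_i$ is rich, at most three rich variables are divided between the two sides. This proves the claim.

Say that $V_1$ is the only rich variable in $\mathbf Y$. Then $U_2$ and $U_3$ are not rich, whichever sides they lie on. The set $\mathbf W=(\mathbf Y\cup\{U_2,U_3\})\setminus\{V_1\}$ has no rich variable, so $|F_{[\mathbf W]}|\le\nu^5$.

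Two elements of $F$ that agree on $\mathbf W$ also agree on $V_1$. Otherwise, exchanging their $\mathbf Y$-parts would change only $V_1$ and give costs $u+\Delta$ and $u-\Delta$. Here $\Delta\ne0$, since $f_1$ is injective in $V_1$, so one of the two assignments would lie outside $S$. Hence $|F_{[\mathbf Y]}|\le\nu^5$, and the pair is $\nu^5$-thin.

**Step 4: copies.** Both models are connected, and their solutions have nonnegative costs. Take $p$ disjoint copies of either one and add a value $\bot$ to every domain. Extend each function by 0 when all its arguments are $\bot$, and by $\infty$ when only some are. In a solution, each copy is then either entirely $\bot$ or *active*, meaning free of $\bot$.

Charge $u+1$ for each active copy through a unary function, and use the threshold $2u+1$. At most one copy is active within this threshold. The new sets have sizes $|S'|=p|S|+1$ and $|E'|=p|E|$. For $m=|S'|$, the unique $m$-best set is $S'$.

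Thinness is preserved. Suppose that $F\subseteq E'$ and that the product of its projections lies in $S'$. If the active copy of some element meets both sides, then exchanging sides shows that this copy is active in every element, and the thinness of the original pair applies. Otherwise every active copy lies within one side. They all lie within the same side, since an exchange would otherwise activate two copies. The projection on the other side then has at most one element.

For part 1, use Step 2 with $2s+1\ge\gamma$. Link the copies into a chain by functions that are identically zero. Then $n=\Theta(pq)$ and $m=\Theta(pq^{2s+1})$. Step 1 gives $\Omega(pq^{s+1})=\Omega(\sqrt{nm})$ nodes. Taking $p=\lceil q^{(2s+1-\gamma)/(\gamma-1)}\rceil$ makes $m=\Theta(n^\gamma)$.

For part 2, use Step 3. Then $N=\Theta(pq^3)$ and $m=\Theta(pq^6)$. Step 1 gives $\Omega(pq^5/\log^{15}q)$ nodes, which is $\Omega(N^{1/3}m^{2/3}/\log^{15}N)$. Taking $p=\lceil q^{(6-3\gamma)/(\gamma-1)}\rceil$ makes $m=\Theta(N^\gamma)$. □
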